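# Monitoring Stable Thompson Sampling: The Necessity of log log T Variance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable Thompson Sampling multiplies the posterior variance by a factor $\gamma_T$ so that Wald inference is valid at the horizon $T$. It was introduced under the condition $\gamma_T/\log\log T\to\infty$, which later work relaxed to $\gamma_T\to\infty$. We show that the original condition is the threshold for inference that is monitored throughout the experiment. For $K$ identical Gaussian arms and every $\gamma_T\ge1$, we find the limit law of the running maximum of the Wald statistic. The classical sequential test keeps its exact level when $\gamma_T\gg\log\log T$. With two or more degrees of freedom, it rejects a true null with probability tending to one when $\gamma_T\ll\log\log T$. The limit law also gives explicit corrected critical values, including for ordinary Thompson Sampling. Finally, the allocation is stable uniformly in time if and only if $\gamma_T\gg\log\log T$. Every algorithm with this property has worst-case regret at least $(1-o(1))\sqrt{2(K-1)\,t\log\log T}$ at some time $t$, and this constant is sharp.

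## 1 Introduction

Bandit algorithms are run to collect reward, but their data are also used to decide whether the arms differ. Since each action depends on earlier rewards, the usual test statistics need not have their usual distributions. Lai and Wei [14] identified a condition, now called stability, under which they do: the design should be asymptotically deterministic.

Thompson Sampling is not stable when several arms are tied for best. Halder, Pan and Khamaru [7] repaired this by inflating the posterior variance by a factor $\gamma_T$. Guided by the law of the iterated logarithm, they assumed
$$\gamma_T/\log\log T\to\infty. \tag{1}$$
Yan and Zhong [18] then showed that $\gamma_T$ may diverge arbitrarily slowly, which makes (1) look like an artifact of the proof.

Both results concern a single look at the data, whereas online experiments are often inspected as they run. In this paper we ask how much inflation is needed when the Wald statistic is examined after every round. The threshold turns out to be (1).

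### 1.1 Related work

The first relevant line of work concerns a **fixed horizon**. Stability holds for UCB [11]. For inflated Thompson Sampling it was proved in [7] with at most two optimal arms. It was proved in [18] for any number of optimal arms, assuming $\gamma_T\to\infty$ and $\gamma_T(\log T)^2/T\to0$. Without inflation, Han [8] describes the limit law at ties through the invariant distribution of a diffusion. Chen and Lu [2] and Wang, Ye and Zhong [17] trade regret against the variability of the final pull counts. None of these results controls a maximum over time.

The second line concerns **monitoring**. For fixed designs, the running maximum obeys the Darling–Erdős law [3, 9]. Robbins and Siegmund [15] showed that shift-invariant adaptive allocation essentially preserves the error probabilities of sequential tests for the difference of two normal means. Sequential tests for other adaptive designs appear in [19, 20]. Mixture-martingale bounds [10] hold under every sampling rule, but spend an iterated logarithm on each arm. To our knowledge, the law of the running maximum under Thompson Sampling was not known beyond one degree of freedom.

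Our proofs borrow several tools:

- the mixture change of measure of sequential analysis [13, 16] and the invariant likelihood of [15];
- the negative-feedback property of Gaussian winning probabilities from [18];
- a comparison inequality of Agrawal and Goyal [1];
- a many-scales argument that goes back to Farrell [6].

### 1.2 Contributions

Theorem 1 is a Darling–Erdős law for Thompson Sampling at every inflation level. Adaptivity shifts the classical Gumbel limit by $\log H(2\log\log T/\gamma_T)$, for a function $H$ that we identify. Hence, under (1), validity at ties extends from one look to continuous monitoring. Already for the two-armed example of [7], this extension fails whenever (1) fails (Corollary 1).

Theorem 2 shows, for every $K$, that (1) is equivalent to stability along the whole trajectory. Proposition 1 finds the exact regret cost of that property over all algorithms.

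## 2 Multi-armed bandit and Stable Thompson Sampling

Fix $K\ge2$. In round $t$ the learner pulls an arm $A_t$ and observes $X_t\sim\mathcal N(\mu_{A_t},1)$. Let $n_t=(n_{a,t})$ and $\hat\mu_t=(\hat\mu_{a,t})$ be the pull counts and sample means after $t$ rounds. The regret is
$$\mathcal R_\mu(t)=\sum_a(\max_j\mu_j-\mu_a)\,\mathbb E n_{a,t}.$$

> **Algorithm 1 (Stable Thompson Sampling [7]).** The inputs are $T$ and $\gamma=\gamma_T\ge1$. Pull each arm once. For $t\ge K$, draw fresh independent standard normals $G_a$, and let $A_{t+1}$ maximize the index $\hat\mu_{a,t}+\sqrt{\gamma/n_{a,t}}\,G_a$.

Ordinary Thompson Sampling is the case $\gamma=1$. We write $L=\log\log T$ and $\bar w=\mathbf 1/K$. The norm $|\cdot|$ is Euclidean, and products and roots of vectors are coordinatewise. Define
$$\Pi_a(v,x)=\mathbb P\Big(a=\arg\max_j\frac{v_j+G_j}{\sqrt{x_j}}\Big),\qquad v\in\mathbb R^K,\ x\in(0,\infty)^K.$$
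For any $c\in\mathbb R$, the conditional law of $A_{t+1}$ given the past is
$$p_t=\Pi\big(\sqrt{n_t/\gamma}\,(\hat\mu_t-c\mathbf 1),\,n_t\big). \tag{2}$$

## 3 Sequential inference with Thompson Sampling

We study two Wald statistics, indexed by their degrees of freedom $d$:
$$Q_t=\sum_a n_{a,t}(\hat\mu_{a,t}-\mu_0)^2\quad(d=K),\qquad Q_t=\sum_a n_{a,t}(\hat\mu_{a,t}-\bar X_t)^2\quad(d=K-1).$$
Here $\bar X_t$ is the average of all rewards so far. The first statistic tests whether all means equal a given $\mu_0$. Equivalently, it decides whether the Wald confidence ellipsoid covers $\mu_0\mathbf 1$. The second tests whether all means are equal. Under either null hypothesis the arms are identical.

Put $\beta_T=L+\frac d2\log L-\log\Gamma(d/2)$, and let $\mathsf G$ have the Gumbel law $\mathbb P(\mathsf G\le z)=\exp(-e^{-z})$.

**Lemma 1** ([3, 9]). *Pull the arms in rotation and evaluate $Q_t$ after each complete cycle. Under the null, $\frac12\max_{t\le T}Q_t-\beta_T\Rightarrow\mathsf G$.*

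The classical level-$\alpha$ sequential test therefore rejects as soon as $Q_t$ reaches
$$b_T(\alpha)=2\beta_T-2\log\log\tfrac1{1-\alpha}.$$

We also consider a time-uniform version of stability. At identical arms, $t/K$ is the only possible deterministic allocation for a symmetric algorithm.

**Definition 1.** An algorithm is *pathwise stable* if $\max_{\sqrt T\le t\le T}|n_t/t-\bar w|\to0$ in probability whenever all means are equal.

## 4 The inflation needed for monitoring

Let $\Theta$ be the $d$-dimensional space of alternatives. For an allocation $x\in(0,\infty)^K$, let $\|\cdot\|_x^2$ be the information form and $D(x)$ its determinant on $\Theta$:

| | $\Theta$ | $\lVert v\rVert_x^2$ | $D(x)$ |
|---|---|---|---|
| $d=K$ | $\mathbb R^K$ | $\sum_a x_av_a^2$ | $\prod_a x_a$ |
| $d=K-1$ | $\mathbf 1^\perp$ | $\min_c\sum_a x_a(v_a-c)^2$ | $K\prod_a x_a/\sum_a x_a$ |

For $v\in\Theta$ we have
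$$(\min_a x_a)|v|^2\le\|v\|_x^2\le\Big(\sum_a x_a\Big)|v|^2. \tag{3}$$

With noiseless rewards and rescaled means $m$, the algorithm follows
$$\dot x=\Pi(m\sqrt x,x),\qquad x(0)=0,\qquad x(s)>0\ \text{ for } s>0. \tag{4}$$
This is a noiseless form of the weak-signal limit in [12]. It has a unique solution by Lemma 2. For $r\ge0$ and a unit vector $\omega\in\Theta$, let $x^*(r,\omega)$ be the point at which the solution with $m=\sqrt r\,\omega$ satisfies $\|\omega\|_x=1$. Define
$$H(r)=\int\sqrt{D(x^*(r,\omega))}\,\mathrm d\omega,$$
where $\mathrm d\omega$ is the uniform probability measure on the unit sphere of $\Theta$.

### 4.1 Theoretical guarantees

**Theorem 1** (Darling–Erdős law for Thompson Sampling). *Let $K\ge2$ and $d\in\{K-1,K\}$. Run Algorithm 1 under the null with any sequence $\gamma_T\ge1$. Then*
$$\frac12\max_{K\le t\le T}Q_t-\beta_T-\log H\Big(\frac{2\log\log T}{\gamma_T}\Big)\ \Rightarrow\ \mathsf G.$$
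*The function $H$ is positive and continuous, with $H(0)=1$. As $r\to\infty$,*
$$H(r)\sim C_*r^{d-1},\qquad C_*=\frac{N_*\,\Gamma(d/2)}{2^{3d-2}\,\Gamma(3d/2)},\qquad N_*=\begin{cases}K,&d=K,\\ \binom K2,&d=K-1.\end{cases}$$
*If $K=d=2$, then $H(r)>1$ for every $r>0$.*

Section 5 outlines the proof, and Appendix A gives it in full. The level of the classical test follows at once.

**Corollary 1.** *For $\alpha\in(0,1)$, the null probability that $Q_t\ge b_T(\alpha)$ for some $t\le T$ is*
$$\alpha_T=1-(1-\alpha)^{H(2\log\log T/\gamma_T)}+o(1).$$

1. *If (1) holds, then $\alpha_T\to\alpha$.*
2. *If $d\ge2$ and $\gamma_T/\log\log T\to0$, then $\alpha_T\to1$.*
3. *If $K=d=2$, then $\alpha_T\to\alpha$ if and only if (1) holds.*

*For every sequence $\gamma_T\ge1$, the critical value $b_T(\alpha)+2\log H(2L/\gamma_T)$ has asymptotic level $\alpha$.*

The same threshold governs the allocation.

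**Theorem 2.** *For every $K\ge2$, Algorithm 1 is pathwise stable if and only if (1) holds.*

**Regret comparison.** Another algorithm cannot avoid the iterated logarithm.

**Proposition 1.** *Every pathwise stable algorithm satisfies*
$$\liminf_{T\to\infty}\ \max_{\sqrt T\le t\le T}\ \sup_{\mu\in[-1,1]^K}\frac{\mathcal R_\mu(t)}{\sqrt{t\log\log T}}\ \ge\ \sqrt{2(K-1)}.$$
*For some pathwise stable algorithm the limit exists and equals $\sqrt{2(K-1)}$.*

For $\gamma\ge4$, an arm with gap $\Delta$ satisfies $\mathbb En_{a,t}\le1+C\gamma\Delta^{-2}\{1+\log(1+t\Delta^2/\gamma)\}$ under Algorithm 1 [18, Lemma A.1]. Its regret is therefore $O_K(\sqrt{\gamma_Tt})$. The tuning (1) is thus optimal among pathwise stable algorithms, up to a factor that may diverge arbitrarily slowly.

### 4.2 Illustrative examples

*The difference of two arms.* If $d=1$, then $D(x)=\|\omega\|_x^2$, so $H\equiv1$. Inflation is irrelevant, in agreement with [15].

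*Equality of three arms.* Here $H(r)\sim3r/32$. With $\gamma_T=\log\log\log T$, the algorithm is stable and its Wald intervals at time $T$ are valid [18]. Yet the monitored test declares identical arms different with probability tending to one. For ordinary Thompson Sampling, the correct critical value is $b_T(\alpha)+2\log(3L/16)$.

*The confidence ellipse for two arms.* Let $x$ solve (4) with $m=(1,0)$, and put $w=x_1/s$ and $q=x_1x_2/s$. Then $\dot x_1=\Phi(\sqrt q)$, and Appendix A.6 shows that
$$H(r)=1+\frac1{\pi r}\int_{\{s:\,q(s)\le r\}}\sqrt{q(r-q)}\;\mathrm d\log\frac1{w(1-w)}. \tag{5}$$
Every move away from equal allocation adds to the error.

## 5 Outline of Proof of Theorem 1

An arm with standardized error $-z$ is neglected for about $z^2/(2\gamma)$ units of logarithmic time. The errors relevant to the maximum have $z^2\asymp L$. When $\gamma\ll L$, such an error stays frozen long enough for errors on other arms to join it.

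To make this precise, let $\tau$ be the first time $Q_t$ reaches a level $b\sim2L$. We write the null law of $\tau$ as an integral over alternatives $\theta$, weighted by $\sqrt{D(n_\tau)}$. An alternative of size $T^{-u/2}$ is indistinguishable from the null until time $T^{u-o(1)}$, and forces a crossing by time $T^{u+o(1)}$. Any limit $F(v)$ of $\mathbb P(\tau\le T^v)$ therefore solves
$$F(v)=\Lambda\int_0^v(1-F(u))\,\mathrm du,\qquad0<v\le1, \tag{6}$$
so that $F(1)=1-e^{-\Lambda}$.

The constant $\Lambda$ is determined by the typical value of $n_\tau$ under $\theta$. If $b/\gamma$ stays bounded, this value comes from (4). If $b/\gamma\to\infty$, suboptimal counts grow logarithmically, and $\Lambda$ becomes a Dirichlet integral.

## 6 Discussion

A single look at the data requires only $\gamma_T\to\infty$. Keeping the classical sequential boundary, or a stable trajectory, has threshold $\log\log T$. For the two tests considered here, one can also skip inflation and move the boundary.

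Our results assume a fixed number of Gaussian arms with known variance. Theorem 1 concerns identical arms, so it does not give the coverage of the ellipsoid at other instances. For $K\ge3$, we have proved $H(r)>1$ only for large $r$, so part 3 of Corollary 1 remains open there. As in the classical Darling–Erdős law, convergence may be slow, and we make no finite-sample claim.

## References

1. S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *J. ACM*, 2017.
2. Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472.
3. D. A. Darling and P. Erdős. A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 1956.
4. R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.
5. L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv preprint, 2022.
6. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
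7. B. Halder, S. Pan and K. Khamaru. Stable Thompson Sampling: Valid inference via variance inflation. arXiv:2505.23260.
8. Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.
9. L. Horváth. The maximum likelihood method for testing changes in the parameters of normal observations. *Ann. Statist.*, 1993.
10. E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.
11. K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv preprint, 2024.
12. X. Kuang and S. Wager. Weak signal asymptotics for sequentially randomized experiments. *Management Sci.*, 2024.
13. T. L. Lai and D. Siegmund. A nonlinear renewal theory with applications to sequential analysis I. *Ann. Statist.*, 1977.
14. T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.
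15. H. Robbins and D. Siegmund. Sequential tests involving two populations. *JASA*, 1974.
16. D. Siegmund. Sequential $\chi^2$ and $F$ tests and the related confidence intervals. *Biometrika*, 1980.
17. K. Wang, Y. Ye and H. Zhong. Toward the optimal regret–instability trade-off in multi-armed bandits. arXiv:2608.17841.
18. S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. *COLT*, 2026. arXiv:2602.06014.
19. L. Yang, X. Yan and D. Jiang. Asymptotic theory and sequential testing for adaptive bandits. arXiv:2602.22768.
20. H. Zhu and F. Hu. Sequential monitoring of response-adaptive randomized clinical trials. *Ann. Statist.*, 2010.

## A Proof of Main Theorem

Adding a constant to all rewards does not change the actions, so take the null mean to be $0$. Let $\mathbb P_\theta$ be the law under mean vector $\theta$. Under every $\mathbb P_\theta$ we keep $Q_t=\|\hat\mu_t\|_{n_t}^2$, and we let the algorithm run past $T$ with the same $\gamma$.

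Draw each arm's rewards in advance. Let $Z_a(n)$ be $n^{-1/2}$ times the sum of the first $n$ noise variables of arm $a$. Write $Z_{a,t}=Z_a(n_{a,t})=\sqrt{n_{a,t}}(\hat\mu_{a,t}-\theta_a)$. Inequalities below hold for large $T$, and all arguments apply along subsequences.

Fix levels $b\sim2L$, let $\tau=\inf\{t\ge K:Q_t\ge b\}$, and put
$$r=\frac b\gamma\le b,\quad p=e^{-r-2K},\quad M=b^{1/4},\quad t_0=\lceil e^{b^2}\rceil,\quad\lambda_T=\frac{(b/2)^{d/2}e^{-b/2}\log T}{\Gamma(d/2)}.$$
Note that $t_0=T^{o(1)}$. We show that $\mathbb P_0(\tau>T)\to e^{-\Lambda}$ in each of two cases, where $0<\Lambda<\infty$.

- **Case 1:** $r\to r_0<\infty$ and $\lambda_TH(r_0)\to\Lambda$.
- **Case 2:** $r\to\infty$ and $\lambda_TC_*r^{d-1}\to\Lambda$.

By Helly's theorem we may assume that $F_T(v)=\mathbb P_0(\tau\le T^v)$ converges to a limit $F(v)$ for every $v\in(0,1]$. It then suffices to prove (6).

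### A.1 Regular crossings

Let $\mathcal A$ be the event that, for all $t\ge t_0$ and all $a$,
$$\Big|n_{a,t}-\sum_{s=K}^{t-1}p_{a,s}\Big|\le t^{2/3},\qquad\max_{s\le t}|X_s|\le t^{1/8}.$$
Azuma's inequality and Gaussian tail bounds give $\mathbb P_\theta(\mathcal A)\to1$, uniformly over $|\theta|\le1$.

For $t<\tau$, use (2) with $c=0$ if $d=K$ and with $c=\bar X_t$ otherwise. Lemma 5(b) gives $p_{a,t}\ge p$. Since $t_0^{-1/3}=o(p)$, on $\mathcal A$ we have
$$\min_an_{a,t}\ge pt/2\qquad(t_0\le t\le\tau). \tag{7}$$

Suppose also that $t_0<\tau<\infty$. The arm pulled in round $\tau$ has $n\ge\sqrt\tau$ earlier pulls. Keeping the centering $c$ from time $\tau-1$, for which $|X_\tau-c|\le2\tau^{1/8}$, we get
$$Q_\tau\le Q_{\tau-1}+2\sqrt{b/n}\,|X_\tau-c|+|X_\tau-c|^2/n\le b+1/b.$$
Thus $\mathcal A\cap\{t_0<\tau<\infty\}$ is contained in
$$\mathcal E=\{t_0<\tau<\infty,\ \min_an_{a,\tau}\ge p\tau/2,\ Q_\tau\le b+1/b\}.$$

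Under $\mathbb P_0$ we have $Q_t\le\sum_aZ_{a,t}^2$, so Lemma 6 gives $\mathbb P_0(\tau\le t_0)\to0$. Hence $F_T(v)=\mathbb P_0(\mathcal E,\tau\le T^v)+o(1)$.

### A.2 Change of measure

If $d=K$, let $\mathcal G_t$ be generated by the actions and rewards up to time $t$. If $d=K-1$, let it be generated by the actions and the differences $X_s-X_1$ up to time $t$. In both cases,
$$\frac{\mathrm d\mathbb P_\theta}{\mathrm d\mathbb P_0}\Big|_{\mathcal G_t}=\exp\Big(\tfrac12Q_t-\tfrac12\|\hat\mu_t-\theta\|_{n_t}^2\Big). \tag{8}$$
For $d=K$ this is the usual likelihood ratio. For $d=K-1$, write
$$\sum_{s\le t}(X_s-\theta_{A_s})^2=\sum_{s\le t}(X_s-\hat\mu_{A_s,t})^2+\|\hat\mu_t-\theta\|_{n_t}^2+t\big(\bar X_t-\langle n_t,\theta\rangle/t\big)^2.$$
The action probabilities and the first two terms depend on the rewards only through their differences. Integrating the density over $X_1$, with the differences fixed, turns the last term into a factor free of $\theta$. This proves (8).

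Let $\mathcal E_\theta=\mathcal E\cap\{\|\hat\mu_\tau-\theta\|_{n_\tau}^2\le KM^2\}$. By (8) and Fubini's theorem,
$$\int_\Theta\mathbb E_\theta\Big[\sqrt{D(n_\tau)}\,e^{-Q_\tau/2};\,\mathcal E_\theta,\tau\le T^v\Big]\mathrm d\theta=(2\pi)^{d/2}\,\mathbb P(\chi_d^2\le KM^2)\,\mathbb P_0(\mathcal E,\tau\le T^v).$$
Therefore
$$F_T(v)=\frac{e^{-b/2}}{(2\pi)^{d/2}}\int_\Theta\mathbb E_\theta\Big[\sqrt{D(n_\tau)};\,\mathcal E_\theta,\tau\le T^v\Big]\mathrm d\theta+o(1). \tag{9}$$
On $\mathcal E_\theta$, the triangle inequality and (3) give
$$\|\theta\|_{n_\tau}^2=(1+o(1))b,\qquad b/2\le\tau|\theta|^2\le4b/p. \tag{10}$$
In particular, the integrand in (9) vanishes unless $T^{-v}\le|\theta|^2\le1$.

Now take $\theta=\theta_T\in\Theta$ with $|\theta|^2=T^{-u+o(1)}$, where $u\in(0,v)$ is a continuity point of $F$. By (10), the constraint $\tau\le T^v$ holds automatically on $\mathcal E_\theta$. Put $t_\theta=\lceil1/(b|\theta|^2)\rceil$ and
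$$\mathcal B_\theta=\mathcal A\cap\{\tau>t_\theta\}\cap\big\{|Z_a(n)|\le M\text{ for all }a\text{ and all }n\text{ with }|\log(n|\theta|^2)|\le b^2\big\}.$$
The Kullback–Leibler divergence between $\mathbb P_\theta$ and $\mathbb P_0$ up to time $t_\theta$ is at most $t_\theta|\theta|^2/2\to0$. By Pinsker's inequality and Lemma 6, both $\mathbb P_\theta(\tau>t_\theta)$ and $\mathbb P_\theta(\mathcal B_\theta)$ tend to $1-F(u)$.

On $\mathcal B_\theta$, (7) gives $n_{a,t_\theta}\ge e^{-b^2}/|\theta|^2$. Consequently,
$$|Z_{a,t}|\le M,\qquad\big|\sqrt{Q_t}-\|\theta\|_{n_t}\big|\le\sqrt KM\qquad\text{for }t_\theta\le t\le e^{b^2}/|\theta|^2. \tag{11}$$
By (3), (7) and (11), a crossing occurs by time $\lceil4b/(p|\theta|^2)\rceil$, which lies in this range. Hence $\mathcal B_\theta\subset\mathcal E_\theta\subset\{\tau>t_\theta\}$, and
$$\mathbb P_\theta(\mathcal B_\theta)\to1-F(u),\qquad\mathbb P_\theta(\mathcal E_\theta\setminus\mathcal B_\theta)\to0. \tag{12}$$

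### A.3 Case 1: $r\to r_0<\infty$

Use polar coordinates $\theta=T^{-u/2}\omega$, so that
$$\mathrm d\theta=\frac{\pi^{d/2}\log T}{\Gamma(d/2)}\,|\theta|^d\,\mathrm du\,\mathrm d\omega.$$
Since $D$ is homogeneous of degree $d$, (9) becomes
$$F_T(v)=\lambda_T\int_0^v\!\!\int\mathbb E_\theta\Big[\sqrt{D(n_\tau|\theta|^2/b)};\,\mathcal E_\theta,\tau\le T^v\Big]\mathrm d\omega\,\mathrm du+o(1).$$
By (3) and (10), the integrand is at most $(4/p)^{d/2}$, which is bounded.

Fix $u$ and $\omega$, and set $x^T(s)=(|\theta|^2/b)\,n_{\lfloor sb/|\theta|^2\rfloor}$. At the corresponding time $t$, (2) reads
$$p_t=\Pi\big(\sqrt r\,\omega\sqrt{x^T}+Z_t/\sqrt\gamma,\ x^T\big).$$
In the range (11) we have $|Z_t|^2/\gamma\le Kr/\sqrt b\to0$. By Lemma 5(a) and the definition of $\mathcal A$, the paths $x^T$ satisfy the hypothesis of Lemma 2(b) with $m=\sqrt{r_0}\,\omega$, along any sequence of outcomes in $\mathcal B_\theta$. They therefore converge to the solution $x$ of (4).

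By (11), $\sqrt{Q_t/b}=\|\omega\|_{x(s)}+o(1)$ for $t\ge t_\theta$ and bounded $s$. Since $\|\omega\|_{x(s)}$ is strictly increasing, $n_\tau|\theta|^2/b\to x^*(r_0,\omega)$ uniformly on $\mathcal B_\theta$. Now (12) and bounded convergence give (6).

### A.4 Case 2: $r\to\infty$

Let $J$ be the most pulled arm at time $\tau$, with ties broken by index. We compute the contribution of $\{J=1\}$ to (9). The same argument applies to each of the $K$ arms.

**Coordinates.** If $d=K$, put $\delta_a=\theta_a$ for $1\le a\le K$ and $\varrho=1$. If $d=K-1$, put $\delta_a=\theta_a-\theta_1$ for $2\le a\le K$ and $\varrho=\sqrt{n_{1,\tau}/\tau}$. In the second case $\mathrm d\delta=\sqrt K\,\mathrm d\theta$. In both cases, with products over these $d$ coordinates,
$$\sqrt{D(n_\tau)}\,\mathrm d\theta=b^{d/2}\,W\prod_a\mathrm d\log|\delta_a|,\qquad W=\varrho\prod_a\big(n_{a,\tau}\delta_a^2/b\big)^{1/2}.$$

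For each sign pattern, write $\delta_a^2=b\,T^{-u}e^{ry_a/2}$. We impose $y_1=0$ if $d=K$, and $\sum_{a\ge2}y_a=1$ if $d=K-1$. Then
$$\prod_a\mathrm d\log|\delta_a|=\frac\kappa2\,(r/4)^{d-1}\log T\,\mathrm du\,\mathrm dy.$$
Here $\mathrm dy$ is Lebesgue measure in $d-1$ free coordinates (a unit point mass if $d=1$). The factor $\kappa$ equals $1$ if $d=K$ and equals $d$ if $d=K-1$.

**Domination.** On $\mathcal E_\theta\cap\{J=1\}$ we have $n_{a,\tau}\delta_a^2\le2\|\theta\|_{n_\tau}^2\le4b$. For $d=K-1$ this uses $\|\theta\|_x^2\ge\delta_a^2x_1x_a/(x_1+x_a)$.

Let $\operatorname{osc}y=\max y-\min y$. Since $\max_a\delta_a^2\le2|\theta|^2$, (10) shows that the coordinate with the smallest $y_a$ satisfies $n_{a,\tau}\delta_a^2/b\le(8/p)e^{-r\operatorname{osc}y/2}$. Hence, for a constant $C_K$,
$$W\le C_K\exp\big(-(\operatorname{osc}y-2)_+/4\big),$$
which is integrable in $y$.

For each $y$, the integrand vanishes outside a $u$-interval of length at most one, and this interval converges to $[0,v]$. By dominated convergence and (12), it suffices to find the limit in probability of $W\mathbf 1\{J=1\}$ on $\mathcal B_\theta$. We may fix $u\in(0,v)$, the signs, and $y$ outside a null set. In particular, we take the coordinates of $y$ to be distinct.

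**The counts at the crossing.** Let $\theta^*=\max_a\theta_a$ and $\Delta_a=\theta^*-\theta_a$. Because the $y_a$ are distinct, Lemma 3 applies. Outside an event of vanishing probability,
$$n_{a,\tau}\Delta_a^2/b=\ell_a+o(1),\qquad\ell_a=\tfrac2r\log_+(\tau\Delta_a^2/b)\le2+o(1). \tag{13}$$
For every $\varepsilon>0$, either $\ell_a\le\varepsilon$ or $n_{a,\tau}/\tau\le3e^{-r\varepsilon/2}$. Therefore $R=\sum_an_{a,\tau}\Delta_a$ is $o(\sqrt{b\tau})$. Moreover,
$$\|\theta\|_{n_\tau}^2=\sum_an_{a,\tau}\Delta_a^2-R^2/\tau+\mathbf 1\{d=K\}\big(\sqrt\tau\,\theta^*-R/\sqrt\tau\big)^2.$$
Combining this with (10) gives
$$\mathbf 1\{d=K\}\,\tau(\theta^*)^2/b+\sum_a\ell_a=1+o(1). \tag{14}$$

**If arm 1 is not best.** On $\{J=1\}$ we have $\tau\le Kn_{1,\tau}$. By (13), $z=\tau\Delta_1^2/b$ satisfies $z\le(2K/r)\log_+z+o(1)$, so $z\to0$.

If $d=K-1$, then $\Delta_1$ is one of the $\delta_a$. If $d=K$, then $\Delta_1\ge|\delta_1|/2$, because the $y_a$ are distinct. In both cases one factor of $W$ vanishes and the others are bounded, so $W\mathbf 1\{J=1\}\to0$.

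**If arm 1 is best.** Write $\tau=T^ue^{r\eta/2}$. Equation (14) implies $\eta\le o(1)$. For $d=K$, this is because its first term is $e^{r\eta/2}$. For $d=K-1$, it is because $\sum_a\ell_a\ge1+d\eta$. If some $y_a<0$, then $n_{a,\tau}\delta_a^2/b\le e^{r(y_a+\eta)/2}\to0$, and the limit is again zero.

It remains to treat $y_a>0$ for all $a\ge2$. Arm 1 is then best exactly when $\delta_a<0$ for all $a\ge2$. This leaves one sign pattern if $d=K-1$ and two if $d=K$. We have $\Delta_a\sim|\delta_a|$ for $a\ge2$, and (14) reads
$$\mathbf 1\{d=K\}\,e^{r\eta/2}+\sum_{a\ge2}(y_a+\eta)_+=1+o(1).$$
There are three possibilities.

- If $d=K-1$, then $\eta\to0$ and $n_{1,\tau}/\tau\to1$. So $J=1$ and $W\to\prod_{a\ge2}\sqrt{y_a}$.
- If $d=K$ and $\sum y_a<1$, then $\eta\to0$, $e^{r\eta/2}\to1-\sum y_a$ and $n_{1,\tau}/\tau\to1$. So $J=1$ and $W\to\sqrt{1-\sum y_a}\,\prod_{a\ge2}\sqrt{y_a}$.
- If $d=K$ and $\sum y_a>1$, then $\eta$ stays below a negative constant. So $n_{1,\tau}\delta_1^2/b\to0$ and $W\to0$.

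For either value of $d$, the integral of the limit over $y$ is the Dirichlet integral
$$\frac{\Gamma(3/2)^d}{\Gamma(3d/2)}=\frac{\pi^{d/2}}{2^d\,\Gamma(3d/2)}.$$
The product of $K$, $\kappa/2$ and the number of sign patterns is $N_*$. The coefficient of $\int_0^v(1-F)$ in (9) is therefore asymptotic to
$$\frac{e^{-b/2}b^{d/2}}{(2\pi)^{d/2}}\,N_*\Big(\frac r4\Big)^{d-1}\frac{\pi^{d/2}\log T}{2^d\,\Gamma(3d/2)}=\lambda_TC_*r^{d-1}.$$
This proves (6).

### A.5 Combining the cases

Let $Y_T=\frac12\max_{t\le T}Q_t-\beta_T$ and $r_T=2L/\gamma_T$. Apply the two cases with $b=2(\beta_T+\log h+z)$ for fixed $z$, taking $h=H(r_0)$ or $h=C_*r_T^{d-1}$. Then $b\sim2L$ and $\lambda_Th\to e^{-z}$. Hence
$$Y_T-\log H(r_0)\Rightarrow\mathsf G\ \text{ if }r_T\to r_0,\qquad Y_T-\log(C_*r_T^{d-1})\Rightarrow\mathsf G\ \text{ if }r_T\to\infty.$$

Take any sequence $\rho_k\to\infty$. By the first statement we can choose $T_k\to\infty$ so fast that, with $r_{T_k}=\rho_k$, we have $\gamma_{T_k}\ge1$ and $Y_{T_k}-\log H(\rho_k)\Rightarrow\mathsf G$. The second statement also holds along $T_k$, so the two centerings differ by $o(1)$. Thus $H(r)\sim C_*r^{d-1}$.

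Positivity and continuity of $H$ follow from Lemma 2(c). The limit law for arbitrary $\gamma_T$ follows by passing to subsequences along which $r_T$ converges in $[0,\infty]$. Finally, for $m=0$ the solution of (4) is $s\bar w$. Hence $x^*(0,\omega)=\mathbf 1$ and $H(0)=1$.

### A.6 The case $K=d=2$

For $\theta\ne0$, let $\nu(\theta)$ be the solution of (4) with $m=\theta$, evaluated when $\sum_ax_a\theta_a^2=r$. By scaling, $\nu$ is homogeneous of degree $-2$, and $x^*(r,\omega)=\nu(\omega)/r$. Using symmetry and projecting a half circle onto the line $\theta=(c+1,c)$, we get
$$H(r)=\frac1{\pi r}\int_{\mathbb R}\sqrt{\nu_1\nu_2}\,\mathrm dc.$$

On this line the solution does not depend on $c$. In the notation of (5), it satisfies $\dot x_1=\Phi(\sqrt q)$ and $\sum_ax_a\theta_a^2=q+s(c+w)^2$. The values of $c$ that have not crossed by time $s$ form an interval of length $2\sqrt{(r-q)/s}$. Since $x_1x_2=qs$, differentiating this length gives
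$$\pi rH(r)=\int_{\{q\le r\}}\Big(\sqrt{\frac q{r-q}}\,\mathrm dq+\sqrt{q(r-q)}\,\frac{\mathrm ds}s\Big).$$

Substitute $\mathrm ds/s=\mathrm dq/q+\mathrm d\log\frac1{w(1-w)}$. The terms in $\mathrm dq$ integrate to $\pi r$, which proves (5). As $q$ is strictly increasing, both $\dot x_1$ and its running average $w$ increase strictly from $1/2$. Hence $H(r)>1$. ∎

## B Proof of Key Lemmas

**Lemma 2.**

*(a) Equation (4) has a unique solution $x$.*

*(b) Let $x^k:[0,S]\to[0,\infty)^K$ be nondecreasing, with $\sum_ax_a^k(s)\to s$ for each $s$. Suppose that for all $0<s'<s\le S$, the vector $x^k(s')$ is eventually positive and*
$$x^k(s)-x^k(s')-\int_{s'}^s\Pi\big(m\sqrt{x^k},x^k\big)\to0.$$
*Then $x^k\to x$ uniformly on $[0,S]$.*

*(c) The function $s\mapsto\|\omega\|_{x(s)}$ is strictly increasing, and $x^*(r,\omega)$ is well defined and continuous.*

*Proof.* Consider paths as in (b). By Helly's theorem, every subsequence has a pointwise convergent further subsequence. Lemma 5(b) bounds the integrands below by some $c>0$, so any limit satisfies $x_a(s)\ge cs$. By bounded convergence the limit solves (4). The convergence is uniform because the paths are monotone and the limit is continuous.

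Applying this to the solutions started from $\bar w/k$ at time $1/k$ proves existence. Part (b) will follow from uniqueness.

For any solution, Lemma 5(a) and 5(c) give $\frac{\mathrm d}{\mathrm ds}|x-s\bar w|\le|m|\sqrt s$. Hence $x(s)/s\to\bar w$ as $s\downarrow0$.

Let $B$ be the Jacobian of $\Pi(0,\cdot)$ at $\bar w$. Lemma 5(c) gives $\langle h,Bh\rangle\le0$ for $h\perp\mathbf 1$. As $s\downarrow0$ and $w\to\bar w$, the Jacobian of $x\mapsto\Pi(m\sqrt x,x)$ at $sw$ is $(B+o(1))/s$.

The difference $h$ of two solutions is orthogonal to $\mathbf 1$, so $\frac{\mathrm d}{\mathrm ds}|h|^2\le|h|^2/s$ for small $s$. Thus $|h|^2/s$ is nonincreasing near $0$. It also tends to $0$ there, so it vanishes near $0$. Away from $0$ the vector field is smooth, and uniqueness follows.

For (c), each coordinate of $x$ is strictly increasing, and
$$\|\omega\|_{x(s)}^2\ge\|\omega\|_{x(s')}^2+\|\omega\|_{x(s)-x(s')}^2\qquad(s'<s).$$
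Strict monotonicity follows from (3). Subtracting a constant from all coordinates of $m$ does not change (4). So, while $\|\omega\|_x\le1$, Lemma 5(b) gives $\dot x_a\ge e^{-r-2K}$, and the level $1$ is reached. By (b), the solution depends continuously on $m$, which gives the continuity of $x^*$. ∎

The next lemma is a small-gap version of the logarithmic pull-count laws in [5, 7, 8, 18].

**Lemma 3.** *Let $r\to\infty$ and let $\theta$ be as in (11). Suppose that the best arm is unique and that all other arms have $\Delta_a\ge|\theta|e^{-O(b)}$. Then (13) holds on $\mathcal B_\theta$, outside an event of probability $o(1)$.*

*Proof.* The bound $\ell_a\le2+o(1)$ follows from (10). Fix a suboptimal arm $a$ and write $\Delta=\Delta_a$. Counts are monotone in time. By a finite grid argument, it therefore suffices to show that, for each fixed $y>0$,
$$n_{a,t}\Delta^2/b\to y\ \text{ in probability on }\mathcal B_\theta,\qquad t=\lceil b\Delta^{-2}e^{ry/2}\rceil.$$
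Both $t/2$ and $t$ lie in the range (11). Note that $M^2/\gamma=o(r)$. Fix $\varepsilon\in(0,1/2)$.

*Lower bound.* Suppose $n_{a,t}\Delta^2\le(1-\varepsilon)yb$. Arm $a$ is pulled if its index exceeds $\theta^*$ and no other index does. For $t/2\le s\le t$, this gives
$$p_{a,s}\ge\Phi\Big(-\frac{\sqrt{(1-\varepsilon)yb}+M}{\sqrt\gamma}\Big)\Phi\Big(-\frac M{\sqrt\gamma}\Big)^{K-1}=e^{-(1-\varepsilon)ry/2+o(r)}.$$
Summing over $s$ on $\mathcal A$ yields $n_{a,t}\Delta^2\ge b\,e^{\varepsilon ry/2+o(r)}$, a contradiction.

*Upper bound.* Let $h=\theta^*-\varepsilon\Delta$ and $N=(1-2\varepsilon)^{-2}yb/\Delta^2$. At most $t_\theta+N+1$ pulls of arm $a$ occur by time $t_\theta$ or while its count is at most $N$. Here $t_\theta=o(b/\Delta^2)$. We split the remaining pulls according to whether the index of arm $a$ exceeds $h$.

If $n_{a,s}>N$ and $|Z_{a,s}|\le M$, the index exceeds $h$ with conditional probability at most
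$$\Phi\Big(-\frac{(1-\varepsilon)\Delta\sqrt N-M}{\sqrt\gamma}\Big)\le e^{-(1+\varepsilon)ry/2}.$$
The expected number of such rounds up to time $t$ is $o(b/\Delta^2)$.

For the other pulls we use the comparison of [1]. Let $*$ denote the best arm, and let $\pi_s$ be the conditional probability that its index exceeds $h$. A pull of $a$ with index at most $h$ requires all indices to be at most $h$. By independence of the indices, this has conditional probability at most $\frac{1-\pi_s}{\pi_s}\,p_{*,s}$.

Each value of $n_{*,s}$ precedes at most one pull of $*$. Put $\psi(x)=\Phi(-x)/\Phi(x)$ and $m_n=\varepsilon\Delta\sqrt n$. The expected number of these pulls with $|Z_{*,s}|\le M$ is then at most
$$\sum_{n\ge1}\mathbb E\Big[\psi\Big(\frac{m_n+Z}{\sqrt\gamma}\Big);\,|Z|\le M\Big],\qquad Z\sim\mathcal N(0,1).$$

For $x\ge0$ we have $\psi(x/\sqrt\gamma)\le e^{-x^2/(2\gamma)}$. For $-M\le x<0$, the Mills bound and $\gamma\ge1$ give $\psi(x/\sqrt\gamma)\le(1+M)/\phi(x)$. For such $x$ we also have $\phi(x-m_n)\le\phi(x)e^{-m_n^2/2}$. The sum is therefore at most
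$$\sum_{n\ge1}\Big(e^{-m_n^2/(2\gamma+2)}+M(1+M)e^{-m_n^2/2}\Big)\le\frac{2(\gamma+1)+2M(1+M)}{\varepsilon^2\Delta^2}=o(b/\Delta^2).$$
Markov's inequality gives $n_{a,t}\le N+o_{\mathbb P}(b/\Delta^2)$ on $\mathcal B_\theta$. Now let $\varepsilon\downarrow0$. ∎

## C Proof of Theorem 2 and Proposition 1

Let $\omega=(K-1,-1,\dots,-1)/\sqrt{K(K-1)}$.

**Lemma 4.** *For any pathwise stable algorithm and any $\varepsilon\in(0,1)$, there are times $t^*\in[2\sqrt T,T]$ with the following property. Under $\theta=\sqrt{2(1-\varepsilon)KL/t^*}\,\omega$,*
$$\max_{\sqrt T\le t\le t^*}|n_t/t-\bar w|\to0\quad\text{in probability}.$$

*Proof.* Let $\sigma=\inf\{t\ge\sqrt T:|n_t/t-\bar w|>\epsilon_T\}$, where $\epsilon_T\to0$ so slowly that $\mathbb P_0(\sigma\le T)\to0$. Put $s_j=\lceil\sqrt T\rceil\lceil\log T\rceil^j$. The number of these times below $T$ is of order $\log T/L$. So for some $j\ge1$ with $s_j\le T$, the event $\mathcal D=\{s_{j-1}<\sigma\le s_j\}$ has $\mathbb P_0(\mathcal D)=O(L/\log T)$. Take $t^*=s_j$.

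The divergence between $\mathbb P_\theta$ and $\mathbb P_0$ up to time $s_{j-1}$ is $O(L/\log T)$. Hence $\mathbb P_\theta(\sigma\le s_{j-1})\to0$.

Under $\mathbb P_\theta$, the log-likelihood ratio at time $\sigma\wedge t^*$ is $\frac12\sum_an_{a,\sigma\wedge t^*}\theta_a^2$ plus a stopped martingale of variance at most $2KL$. On $\mathcal D$, all counts at that time are at most $(1/K+\epsilon_T)t^*+1$. The first term is then at most $(1-\varepsilon+o(1))L$. By Chebyshev's inequality,
$$\mathbb P_\theta(\mathcal D)\le e^{(1-\varepsilon/2)L}\,\mathbb P_0(\mathcal D)+o(1)\to0.$$
Thus $\mathbb P_\theta(\sigma\le t^*)\to0$. ∎

**Proof of Theorem 2.** Suppose (1) holds, and take the common mean to be $0$. Theorem 1 with $d=K$ gives $\max_{t\le T}Q_t\le3L$ with probability tending to one. On this event, (2) and Lemma 5(a) give
$$\max_{t\le T}|p_t-\Pi(0,n_t)|\le\sqrt{3L/\gamma}\to0.$$
Intersect this event with $\mathcal A$, defined with $b=2L$. Along any sequence of outcomes in the intersection and any times $t\in[\sqrt T,T]$, the paths $s\mapsto n_{\lfloor st\rfloor}/t$ on $[0,1]$ satisfy Lemma 2(b) with $m=0$. Hence $n_t/t\to\bar w$, which proves pathwise stability.

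Conversely, suppose the algorithm is pathwise stable and $\gamma=O(L)$ along a subsequence. Apply Lemma 4 with $\varepsilon=1/2$, together with Lemma 6. With $\mathbb P_\theta$-probability tending to one, throughout $[t^*/2,t^*]$,
$$n_{a,t}=(1+o(1))t/K\qquad\text{and}\qquad|Z_{a,t}|\le L^{1/4}.$$
Since $\sqrt{n_{a,t}}|\theta_a|\asymp\sqrt L$, the vector $\sqrt{n_t/\gamma}\,\hat\mu_t$ has first coordinate at least some $c>0$, and its other coordinates are negative. Therefore
$$p_{1,t}\ge\Pi_1(ce_1,\bar w)-o(1),\qquad\text{where }\Pi_1(ce_1,\bar w)>1/K.$$
Summing over $[t^*/2,t^*]$ on $\mathcal A$ contradicts $n_{1,t}=(1+o(1))t/K$. ∎

**Proof of Proposition 1.** For the instance in Lemma 4,
$$\mathcal R_\theta(t^*)=(1+o(1))\,t^*\theta_1=(1+o(1))\sqrt{2(1-\varepsilon)(K-1)Lt^*}.$$
Letting $\varepsilon\downarrow0$ gives the lower bound.

For the upper bound, pull the arms in rotation and evaluate the statistic with $d=K-1$ after each cycle. Once it reaches $b=2L+\sqrt L$, switch permanently to a fresh algorithm with regret $O_K(\sqrt t)$ at every time $t$, such as anytime MOSS [4]. By Lemma 1, at identical arms there is no switch before $T$ with probability tending to one. The algorithm is therefore pathwise stable.

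Let $\theta\ne0$ be the projection of $\mu$ onto $\mathbf 1^\perp$. After $n$ cycles, $\sqrt Q\ge\sqrt n|\theta|+Z$ for a standard normal $Z$. The expected number of cycles is thus at most
$$1+\sum_{n\ge1}\mathbb P\big(\sqrt n|\theta|\le\sqrt b-Z\big)\le1+(b+1)/|\theta|^2.$$
Each cycle costs $K\max_a\theta_a\le\sqrt{K(K-1)}\,|\theta|$. Hence
$$\mathcal R_\mu(t)\le\sqrt{K(K-1)}\,|\theta|\min\Big\{\frac tK,\frac{b+1}{|\theta|^2}\Big\}+O_K(\sqrt t)\le\sqrt{(K-1)(b+1)t}+O_K(\sqrt t).\qquad∎$$

## D Auxiliary Lemmas

The function $\Pi_a$ is smooth and is unchanged when $x$ is multiplied by a positive scalar. It is strictly increasing in $v_a$ and decreasing in the other coordinates of $v$. We use the Mills bound $\Phi(-z)\ge\phi(z)/(1+z)$ for $z\ge0$.

**Lemma 5.**

*(a) $|\Pi(v,x)-\Pi(v',x)|\le|v-v'|$.*

*(b) $\Pi_a(v,x)\ge e^{-|v|^2-2K}$.*

*(c) (Negative feedback [18].) For every positive probability vector $w$, $\langle w-\bar w,\Pi(0,w)-\bar w\rangle\le0$.*

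*Proof.* (a) The left side is at most twice the total variation distance between $\mathcal N(v,I)$ and $\mathcal N(v',I)$. That distance is at most $|v-v'|/2$.

(b) Arm $a$ wins if its variable is positive and all the others are negative. This has probability at least $\prod_j\Phi(-|v_j|)$, and the Mills bound gives $\Phi(-z)\ge e^{-z^2-2}$.

(c) Suppose $w_a\le w_j$, and put $U=G_a/\sqrt{w_a}$, $V=G_j/\sqrt{w_j}$ and $\lambda=w_j/(w_a+w_j)\ge1/2$. The Gaussian variables $S=(1-\lambda)U+\lambda V$ and $U-V$ are independent. Let $Y$ be the maximum of the remaining variables, with $Y=-\infty$ if $K=2$. Then
$$\Pi_a(0,w)=\tfrac12\mathbb P\big(S+\lambda|U-V|>Y\big)\ge\tfrac12\mathbb P\big(S+(1-\lambda)|U-V|>Y\big)=\Pi_j(0,w).$$
The inner product equals $K^{-1}\sum_{a<j}(w_a-w_j)(\Pi_a-\Pi_j)$, so it is nonpositive. ∎

**Lemma 6.** *For $0<N_1\le N_2$ and $z>0$,*
$$\mathbb P\Big(\max_{N_1\le n\le N_2}|Z_a(n)|>z\Big)\le2\big(1+\log_2(N_2/N_1)\big)e^{-z^2/4}.$$

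*Proof.* On a block $[N,2N]$, the event requires the Gaussian random walk to exceed $z\sqrt N$ in absolute value by time $2N$. By the maximal inequality, this has probability at most $2e^{-z^2/4}$. Sum over dyadic blocks. ∎
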